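# Limit Theorems for the Infinite-Degree U-process under Conditions on One-Variable Sections

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Heilig and Nolan (2001) proved a uniform weak law of large numbers and a uniform linear approximation for U-processes whose degree $m$ grows with the sample size $n$. They assumed entropy bounds for the kernel class or for its Hoeffding projections. For $m\le n/2$, we replace entropy by a variance parameter and a functional of the ordinary empirical measure acting on a single argument of the kernels.

For symmetric $[0,1]$-valued kernels whose sections lie in a convex class closed under contractions, the largest expected uniform error is $\min\{1,m\,\omega_n(m^{-1/2})\}$, up to absolute constants. Here $\omega_n$ is the local modulus of the empirical process on that class. This gives a necessary and sufficient condition for the uniform weak law over all such kernels. For uniform observations and kernels that are 1-Lipschitz in each argument, the condition is $m=o(n^{2/3})$. For uniform observations and dyadic Hölder sections, we also find the exact order of the linearization error in the range where the weak law holds. Finally, we prove a functional central limit theorem for every $m=o(n)$, provided the sections multiplied by $m$ lie in a Donsker class and the first-order projections converge uniformly.

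Keywords: U-statistic, empirical process, local modulus, uniform weak law of large numbers, functional central limit theorem.

## 1 Introduction

Uniform limit theory for U-statistics grew out of the theory of empirical processes. Nolan and Pollard (1987) treated degree two, Arcones and Giné (1993) and Sherman (1994) treated any fixed degree, and Heilig and Nolan (2001) allowed the degree to increase. Let $X_1,\dots,X_n$ be i.i.d. with distribution $P$ on a space $S$, and let $(n)_m$ be the set of $m$-tuples of distinct indices from $\{1,\dots,n\}$. A kernel $h$ of degree $m=m(n)$ defines the statistic

$$U_{n,m}h=\frac{(n-m)!}{n!}\sum_{\pi\in(n)_m}h(X_{\pi_1},\dots,X_{\pi_m}).$$

Letting $h$ range over a class $\mathcal H$, which may change with $n$, gives an *infinite-degree U-process* (IDUP). The motivating example is the renewal estimator of Frees (1986, 1989). It adds the U-statistics for the events $\{x_1+\dots+x_k\le t\}$ over $k\le m$.

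The main theorems of Heilig and Nolan say that $U_{n,m}h-P^mh$ tends to zero uniformly in $h$, and that it differs uniformly from its first-order projection by $o_p(n^{-1/2})$. Their most explicit hypothesis, condition (A), asks that all $m$ classes of Hoeffding projections be Euclidean, that is, have polynomial covering numbers. For uniformly bounded kernels and fixed Euclidean constants, the two conclusions then hold for $m=o(n^{1/2})$ and $m=o(n^{1/4})$, respectively. Later work has improved the dependence on $m$ for finite and for Euclidean classes. Many natural classes are far larger. One example is the class of all kernels that are Lipschitz in each argument.

We show that both conclusions can be obtained from the *sections* $x\mapsto h(x,y)$, $y\in S^{m-1}$, and we determine the effect of the degree. The idea is to split the centered empirical measure into two parts. A part with a square-integrable density costs only a factor $\sqrt m$. The rest costs a factor $m$, but it is tested only against sections. For instance, suppose that $P$ is uniform on $[0,1)$. The uniform weak law holds for all classes of symmetric $[0,1]$-valued kernels that are 1-Lipschitz in each argument if and only if

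$$m^{3/4}/n^{1/2}=o(1).$$

Section 2 contains the notation and the main theorems. Section 3 extends the renewal example to arbitrary monotone events. Section 4 collects preliminary inequalities. The general upper bounds are proved in Section 5, the exact orders in Section 6, and the remaining statements in the Appendix.

## 2 Notation

Unless otherwise stated, $1\le m\le n/2$, and $\mathcal H$ is a countable class of symmetric kernels in $L_2(P^m)$. Symmetry is no restriction, because symmetrizing a kernel does not change its U-statistic. We write integrals as linear functionals and standard deviations as $\operatorname{sd}$. The empirical measure is $P_n$, and $\xi_n=P_n-P$. The letters $c,C$ denote positive absolute constants, and any dependence on a parameter is shown by a subscript.

**Hoeffding decomposition** The conditioned kernel $h_{|j}$ is obtained by integrating all but $j$ arguments of $h$ against $P$. Thus $h_{|0}=P^mh$, and the first projected kernel is $h_{(1)}=h_{|1}-P^mh$. We study

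$$D_n(\mathcal H)=\mathbb E\sup_{\mathcal H}|U_{n,m}h-P^mh|,\qquad R_n(\mathcal H)=\mathbb E\sup_{\mathcal H}|U_{n,m}h-P^mh-mU_{n,1}h_{(1)}|.$$

Let $\sigma\in(0,\infty)$ be any number such that

$$\mathbb E\sup_{\mathcal H}\operatorname{Var}\big(h(X_1,\dots,X_m)\mid X_1,\dots,X_j\big)\le\sigma^2,\qquad 0\le j<m. \tag{1}$$

If $\mathcal H$ has a square-integrable envelope $H$, any $\sigma^2\ge P^mH^2$ will do.

**Geometric properties of the function class** Let $L_2^0$ be the space of centered functions in $L_2(P)$. We identify $\phi\in L_2^0$ with the signed measure $\phi\,dP$. Every signed measure below is a linear combination of such measures and of centered empirical measures, so it has total mass zero. For such a $\mu$, put

$$h^\mu(y)=\int h(x,y)\,\mu(dx),\qquad \|\mu\|_{\mathcal H}=\Big(P^{m-1}\sup_{\mathcal H}|h^\mu|^2\Big)^{1/2}.$$

The kernel $h^\mu$ is symmetric and has degree $m-1$. We abbreviate $(h^\mu)^\nu$ to $h^{\mu\nu}$ and $(h^\mu)_{|j}$ to $h^\mu_{|j}$. The quantity that replaces entropy is

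$$\Omega(u)=\mathbb E\,K(u,\xi_n),\qquad K(u,\mu)=\inf_{\phi\in L_2^0}\big\{m\|\mu-\phi\|_{\mathcal H}+u\sqrt m\,\|\phi\|_2\big\}.$$

It can be bounded by a familiar object. For a convex class $\mathcal F=-\mathcal F$ of square-integrable functions on $S$, define the local modulus

$$\omega_n(\delta)=\mathbb E\sup\{|\xi_nf|:\ f\in\mathcal F,\ \operatorname{sd}(f)\le\delta\}. \tag{2}$$

Suppose that $h(\cdot,y)\in M(y)\mathcal F+\mathbb R$ for all $h$ and $y$, where $M\ge0$ and $P^{m-1}M^2\le\Lambda^2$ for some $\Lambda>0$. We show in Section 4 that

$$\Omega(u)\le 2m\Lambda\,\omega_n\big(u/(\Lambda\sqrt m)\big). \tag{3}$$

Call $\mathcal F$ a *contraction class* if it is convex, each of its members satisfies $\sup f-\inf f\le1$, and $\psi\circ f\in\mathcal F$ whenever $f\in\mathcal F$ and $\psi:\mathbb R\to\mathbb R$ is 1-Lipschitz. For such a class, let $D_n^*(\mathcal F)$ and $R_n^*(\mathcal F)$ be the suprema of $D_n(\mathcal H)$ and $R_n(\mathcal H)$ over all classes $\mathcal H$ of $[0,1]$-valued kernels of degree $m$ whose sections belong to $\mathcal F$.

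Here are two examples on $S=[0,1)$. For $\alpha>0$, let $\mathcal F_\alpha$ consist of the functions whose oscillation on each dyadic interval of length $2^{-l}$, $l\ge0$, is at most $2^{-l/\alpha}$. For $\alpha\ge1$, it contains the Hölder class

$$\mathcal C_\alpha=\{f:\ |f(x)-f(x')|\le|x-x'|^{1/\alpha}\}.$$

Both are contraction classes, and $\mathcal C_1$ is the Lipschitz class.

Expectations of nonmeasurable quantities are outer expectations. For lower bounds, we assume that the supremum in (2) almost surely equals the supremum over a countable subclass. This holds for $\mathcal F_\alpha$ and $\mathcal C_\alpha$, which are separable in the uniform norm.

**Main Results** The first theorem makes no structural assumption on the kernel class.

**Theorem 1 (Maximal inequalities)** *Let $m\le n/2$, and let $\sigma$ satisfy (1). Then*

$$D_n(\mathcal H)\le4\,\Omega(\sigma).$$

*Moreover, with $u_l=2^{-l}\sigma$, for every integer $p\ge0$,*

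$$R_n(\mathcal H)\le8\,\Omega(u_p)+128\sum_{l=0}^p\frac{\Omega(u_l)^2}{u_l}.$$

**Theorem 2 (Uniform weak law of large numbers)** *For every distribution $P$, every contraction class $\mathcal F$ and every $m\le n/2$,*

$$c\min\{1,\ m\,\omega_n(m^{-1/2})\}\ \le\ D_n^*(\mathcal F)\ \le\ \min\{1,\ 8m\,\omega_n(m^{-1/2})\}.$$

*Consequently, the following statements are equivalent, even if $P$ and $\mathcal F$ vary with $n$.*

1. *For every sequence of classes of $[0,1]$-valued kernels with sections in $\mathcal F$, $\sup_{\mathcal H}|U_{n,m}h-P^mh|\to0$ in probability.*
2. *$m\,\omega_n(m^{-1/2})\to0$.*

**Theorem 3 (Rates of convergence)** *Let $P$ be uniform on $[0,1)$, let $0<\alpha<2$ and $2\le m\le n/2$, and put*

$$\Delta=m^{(2+\alpha)/4}n^{-1/2}.$$

*Then $D_n^*(\mathcal F_\alpha)\asymp\min\{1,\Delta\}$, and the same holds for $\mathcal C_\alpha$ when $\alpha\ge1$. There is an absolute constant $c_0>0$ such that, for $\Delta\le c_0$,*

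$$R_n^*(\mathcal F_\alpha)\asymp\begin{cases}\Delta^2,&0<\alpha<1,\\ \Delta^2\log(1/\Delta),&\alpha=1,\\ \Delta^{2/\alpha},&1<\alpha<2.\end{cases}$$

*The implied constants depend only on $\alpha$. The upper bounds hold for every distribution on $[0,1)$.*

**Theorem 4 (Functional central limit theorem)** *Fix $P$ and a convex $P$-Donsker class $\mathcal F=-\mathcal F$. Let $\mathcal H_m=\{h_{m,t}:t\in\mathcal T\}$, with $\mathcal T$ countable. Suppose that*

1. *$m\,h_{m,t}(\cdot,y)\in M_m(y)\mathcal F+\mathbb R$ for all $t$ and $y$, where $\sup_mP^{m-1}M_m^2<\infty$;*
2. *$m=o(n)$.*

*Then $\sqrt n\,R_n(\mathcal H_m)\to0$.*

*Write $F_{m,t}=m(h_{m,t})_{(1)}$, and suppose also that $\sup_t\|F_{m,t}-F_t\|_2\to0$ for some $F_t\in L_2^0$. Then $\sqrt n(U_{n,m}h_{m,t}-P^mh_{m,t})$ converges in distribution in $\ell^\infty(\mathcal T)$ to a tight centered Gaussian process with covariance $P(F_sF_t)$.*

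**Comparison of conditions** The growth rates in condition (A) of Heilig and Nolan are what our argument gives when $\xi_n$ is not split. Suppose that, for every $y$, the class $\{h(\cdot,y):h\in\mathcal H\}$ is Euclidean$(A,V)$ for the envelope $H(\cdot,y)$. Then the first inequality below holds. The second holds under the same assumption on the sections in two variables:

$$D_n(\mathcal H)\le C_{A,V}\|H\|_2\frac{m}{\sqrt n},\qquad \sqrt n\,R_n(\mathcal H)\le C_{A,V}\|H\|_2\frac{m^2}{\sqrt n}. \tag{4}$$

Both assumptions are met if $\mathcal H$ is Euclidean. We include (4) only for comparison.

The improvement comes from the splitting, which replaces the global quantity $m\,\omega_n(1)$ by $m\,\omega_n(m^{-1/2})$. The full kernel classes in Theorem 3 are not Euclidean. Nevertheless, their weak law holds exactly when $m=o(n^{2/(2+\alpha)})$, a wider range than $m=o(n^{1/2})$. For $\alpha<1$, their remainder is $o(n^{-1/2})$ when $m=o(n^{1/(2+\alpha)})$, a wider range than $m=o(n^{1/4})$.

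Theorem 4 imposes no entropy condition and no condition on the higher projections. The Donsker assumption cannot be omitted, since the kernels $m^{-1}\sum_if(x_i)$ reproduce the empirical process. An example in the Appendix shows that the linear approximation can fail whenever $m/n\not\to0$.

**Related work** When $\mathcal H$ itself is small, better dependence on $m$ than (4) is known. Averaging over disjoint blocks, as in Hoeffding (1963), gives $D_n(\mathcal H)=O(\sqrt{m/n})$ for a uniformly bounded Euclidean class. Song, Chen and Kato (2019) study finitely many kernels of growing degree, and Minsker (2023) proves deviation bounds for a single kernel. For $d$ kernels with bounded sub-exponential norms, Ritzwoller and Syrgkanis (2026) obtain a remainder of order $(m/n)\log^2(dn)$ when $m\log(dn)\le cn$. Minsker and Yao (2026) prove a Bousquet-type inequality for bounded Euclidean classes when $Vm^2/n$ is small. These results use the complexity of $\mathcal H$ jointly in many variables. We do not claim better rates for such classes.

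Conditions on one variable at a time appear, for fixed degree, in Arcones and Giné (1993), and in the partial symmetrization of Heilig and Nolan, which incurs a factor $2^m$. The closest precedent for our weak law is Livni and Mansour (2019). For V-statistics with indicator kernels whose sections have bounded VC dimension, they prove a bound of the first type in (4), up to a logarithm. Maurer and Pontil (2019) treat a fixed coordinatewise Lipschitz kernel composed with a class of maps, with a factor $m^2$. These bounds are not localized at the scale $m^{-1/2}$.

Several of our tools are borrowed. The functional $K$ is a Peetre $K$-functional (Bergh and Löfström, 1976). Lemma 6 is a form of the variance inequalities of Hoeffding (1948), which Ritzwoller and Syrgkanis also apply after fixing some arguments. Representing a U-statistic as a conditional expectation over disjoint subsamples is the device behind Hoeffding's block average and the one-sided decoupling of Ritzwoller and Syrgkanis. The Cauchy estimate in Lemma 8 is standard; see, for example, Roos (2000).

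## 3 Example

Let $P$ be a distribution on $[0,\infty)$ that is not concentrated at zero, and fix $0<\tau<\infty$. A subset of $[0,\infty)^k$ is a *lower set* if its indicator is nonincreasing in each coordinate. For each $k\ge1$ and each $t$ in a countable set $\mathcal T$, let $f_{k,t}$ be the indicator of an arbitrary Borel lower set contained in $\{x_1+\dots+x_k\le\tau\}$. Define

$$N(t)=1+\sum_{k\ge1}P^kf_{k,t},\qquad \hat N_m(t)=1+\sum_{k=1}^mU_{n,k}f_{k,t}.$$

The sets $\{x_1+\dots+x_k\le t\}$, $t\le\tau$, give the renewal function and Frees' estimator. More generally, the sum may be replaced by any larger measure of accumulated wear that is nondecreasing in each argument. The index $t$ may then specify both the wear rule and the threshold.

**Lemma 5** *If $m\le n$ and $m/\log n\to\infty$, then $\sqrt n(\hat N_m-N)$ converges in distribution in $\ell^\infty(\mathcal T)$ to a tight centered Gaussian process with covariance $P(F_sF_t)$, where*

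$$F_t(x)=\sum_{k\ge1}\sum_{i=1}^k\Big(\mathbb E[f_{k,t}(X_1,\dots,X_k)\mid X_i=x]-P^kf_{k,t}\Big).$$

The proof is in the Appendix.

**Comments** The treatment of Frees' estimator by Heilig and Nolan uses the fact that its sets are nested in $t$. Here they need not even form a VC class: lower sets in the plane shatter every finite subset of the segment $x_1+x_2=\tau$. On the other hand, Heilig and Nolan allow negative observations under moment conditions, and Lemma 5 does not.

## 4 Preliminaries

We use three standard results.

- *The Efron–Stein inequality* (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). If $Z$ is a square-integrable function of independent variables, then $\operatorname{Var}Z\le\sum_i\mathbb E\operatorname{Var}_iZ=\sum_i\mathbb E(Z-Z^{(i)})_+^2$. Here $\operatorname{Var}_i$ is the variance in the $i$th variable, and $Z^{(i)}$ is obtained by resampling that variable.
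- *The minimax theorem* (Fan, 1953). Let $G$ be a real function on the product of a compact convex set and a convex set. If $G$ is affine in each argument and continuous in the first, then $\min_x\sup_yG=\sup_y\min_xG$.
- *Equicontinuity in mean* (van der Vaart and Wellner, 1996, Corollary 2.3.12). A Donsker class is totally bounded for $\operatorname{sd}$. If it contains zero, then $\lim_{\delta\downarrow0}\limsup_n\sqrt n\,\omega_n(\delta)=0$.

**Lemma 6 (Covariance inequalities)** *Let $g\in L_2(P^r)$ be symmetric, and let $\phi,\psi\in L_2^0$. Then*

$$|P^{r-1}g^\phi|\le r^{-1/2}\|\phi\|_2\operatorname{sd}(g),$$

*and, for $r\ge2$,*

$$|P^{r-2}g^{\phi\psi}|\le\binom r2^{-1/2}\|\phi\|_2\|\psi\|_2\operatorname{sd}(g).$$

*Proof.* By symmetry, $rP^{r-1}g^\phi$ is the covariance of $g(X_1,\dots,X_r)$ with $\sum_i\phi(X_i)$, whose variance is $r\|\phi\|_2^2$. Likewise, $r(r-1)P^{r-2}g^{\phi\psi}$ is its covariance with $\sum_{i\ne j}\phi(X_i)\psi(X_j)$, whose variance is at most $2r(r-1)\|\phi\|_2^2\|\psi\|_2^2$. Apply the Cauchy–Schwarz inequality. □

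**Lemma 7 (Splitting)** *Let $\mathcal F=-\mathcal F$ be convex. Fix the sample and $\delta>0$, and suppose that the supremum $w$ in (2) is finite. Then there is a $\phi\in L_2^0$ such that*

$$\|\phi\|_2\le w/\delta,\qquad\sup_{\mathcal F}|(\xi_n-\phi)f|\le w.$$

*Proof.* The ball of radius $w/\delta$ in $L_2^0$ is weakly compact. By the minimax theorem,

$$\min_{\|\phi\|_2\le w/\delta}\ \sup_{\mathcal F}\,[\xi_nf-P(\phi f)]=\sup_{\mathcal F}\,[\xi_nf-(w/\delta)\operatorname{sd}(f)].$$

The last bracket is at most $w$ if $\operatorname{sd}(f)\le\delta$. Otherwise it is at most zero, because $\delta f/\operatorname{sd}(f)\in\mathcal F$. The symmetry of $\mathcal F$ supplies the absolute value. □

Under the hypothesis of (3), this $\phi$ satisfies $\|\xi_n-\phi\|_{\mathcal H}\le\Lambda w$. Taking $\delta=u/(\Lambda\sqrt m)$ gives $K(u,\xi_n)\le2m\Lambda w$, which proves (3).

**Lemma 8 (Product kernels)** *Let $g:S\to\mathbb C$ satisfy $|g|\le1$ and $\gamma=Pg\ne0$. Put $z_i=g(X_i)/\gamma-1$, and let $e_j$ be the $j$th elementary symmetric polynomial in $z_1,\dots,z_n$. Define*

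$$T_j=\binom mj\binom nj^{-1}e_j,\qquad q=\frac mn\max\Big\{\Big|\sum_iz_i\Big|,\ \Big(\sum_i|z_i|^2\Big)^{1/2}\Big\}.$$

*For $g^{\otimes m}(x)=g(x_1)\cdots g(x_m)$ and $r=1,2$,*

$$\Big|U_{n,m}g^{\otimes m}-\gamma^m\sum_{j=0}^rT_j\Big|\le Cq^{r+1}.$$

*Proof.* Expanding the product gives $U_{n,m}g^{\otimes m}=\gamma^m\sum_{j=0}^mT_j$. We may assume $q>0$. Since $|1+z|^2\le\exp(2\operatorname{Re}z+|z|^2)$,

$$\prod_i|1+\zeta z_i|\le\exp\Big(|\zeta|\Big|\sum_iz_i\Big|+\frac{|\zeta|^2}2\sum_i|z_i|^2\Big).$$

For $j\ge1$, the right side is at most $e^{3j/2}$ on the circle $|\zeta|=m\sqrt j/(nq)$. Cauchy's estimate and $\binom mj/\binom nj\le(m/n)^j$ yield $|T_j|\le(5q/\sqrt j)^j$. If $q\le1$, sum this bound over $j>r$. If $q>1$, use it for $j\le r$, together with $|U_{n,m}g^{\otimes m}|\le1$. □

## 5 Replacement technique

In this section we prove Theorem 1. We expand the kernel into martingale differences, and in each difference we replace the newest observation by an average over a large subsample.

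For $I\subseteq\{1,\dots,n\}$, let $U_I$ and $\xi_I$ be the U-statistic and the centered empirical measure based on $(X_i)_{i\in I}$. Let $\mathcal S_I$ be the $\sigma$-field of events determined by $X_1,\dots,X_n$ and invariant under permutations of the coordinates in $I$.

**Lemma 9 (Replacement identity)** *Let $g$ be an integrable symmetric kernel of degree $r$. Suppose that $\{1,\dots,r-1\}$ and $A\ne\emptyset$ are disjoint subsets of $I$. Then*

$$U_Ig-P^rg=\sum_{j=0}^{r-1}\mathbb E\big[g^{\xi_A}_{|j}(X_1,\dots,X_j)\mid\mathcal S_I\big].$$

*Proof.* The variable in the $j$th term is

$$\frac1{|A|}\sum_{a\in A}g_{|j+1}(X_1,\dots,X_j,X_a)-g_{|j}(X_1,\dots,X_j).$$

By exchangeability, its conditional expectation is $U_Ig_{|j+1}-U_Ig_{|j}$. The sum telescopes. □

We also need to change the size of a subsample. Suppose that $\Phi(\mu)$ is a sum of expected suprema of absolute values of integrals against $\mu$. Since $k\xi_k=\mathbb E[n\xi_n\mid X_1,\dots,X_k]$, Jensen's inequality gives

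$$\mathbb E\,\Phi(\xi_A)\le\frac n{|A|}\,\mathbb E\,\Phi(\xi_n). \tag{5}$$

**Proof of Theorem 1** Passing to a subclass preserves (1) and does not increase $\Omega$. By monotone convergence, we may therefore take $\mathcal H$ finite. Then $K(u,\xi_n)$ is finite almost surely. It is measurable because it is a Lipschitz function of the finitely many elements $h^{\xi_n}$ of $L_2(P^{m-1})$. Write

$$a(\mu)=m\|\mu\|_{\mathcal H},\qquad b(\phi)=\sqrt m\,\|\phi\|_2.$$

In the definitions of $\Phi_1$, $\Phi_2$ and $\Psi$ below, the signed measures are held fixed inside the expectations.

*The first inequality.* Define the seminorm

$$\Phi_1(\mu)=\sum_{j=0}^{m-1}\mathbb E\sup_{\mathcal H}|h^\mu_{|j}(X_1,\dots,X_j)|.$$

Apply Lemma 9 to the full sample with $A=\{m,\dots,n\}$. The measure $\xi_A$ is independent of $X_1,\dots,X_{m-1}$. Jensen's inequality and (5) therefore give

$$D_n(\mathcal H)\le\mathbb E\,\Phi_1(\xi_A)\le2\,\mathbb E\,\Phi_1(\xi_n).$$

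Jensen's inequality also shows that $\Phi_1(\mu)\le a(\mu)$. For $\phi\in L_2^0$, apply Lemma 6 to the $m-j$ free arguments of $h(X_1,\dots,X_j,\cdot)$, and then use (1). This gives

$$\Phi_1(\phi)\le\sigma\|\phi\|_2\sum_{j=0}^{m-1}(m-j)^{-1/2}\le2\sigma\,b(\phi).$$

Hence $\Phi_1(\mu)\le2K(\sigma,\mu)$, and the first inequality follows.

*Reduction of the remainder to two variables.* The remainder vanishes for $m=1$, so let $m\ge2$. Put $k=\lfloor(n-m+2)/2\rfloor\ge n/4$, and set

$$A=\{n-k+1,\dots,n\},\qquad J=\{1,\dots,n-k\},\qquad B=\{m-1,\dots,m+k-2\}\subseteq J.$$

Let $\mathcal S=\mathcal S_{\{1,\dots,n\}}$, so that $\mathcal S\subseteq\mathcal S_J$. We have $\mathbb E[h^{\xi_A}_{|0}\mid\mathcal S]=U_{n,1}h_{(1)}$. Apply Lemma 9 to the full sample, and condition first on $\mathcal S_J$, to obtain

$$U_{n,m}h-P^mh-mU_{n,1}h_{(1)}=\sum_{j=1}^{m-1}\mathbb E\big[U_Jh^{\xi_A}_{|j}-h^{\xi_A}_{|0}\mid\mathcal S\big].$$

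The seminorm

$$\Phi_2(\mu)=\sum_{j=1}^{m-1}\mathbb E\sup_{\mathcal H}|U_Jh^\mu_{|j}-h^\mu_{|0}|$$

therefore satisfies, by independence, Jensen's inequality and (5),

$$R_n(\mathcal H)\le4\,\mathbb E\,\Phi_2(\xi_n),\qquad\Phi_2(\mu)\le2a(\mu). \tag{6}$$

For fixed $\mu$, apply Lemma 9 once more, now to $h^\mu_{|j}$ on the index set $J$ with the subsample $B$. Summing over $j$ and using (5) gives

$$\Phi_2(\mu)\le4\,\mathbb E\,\Psi(\mu,\xi_n), \tag{7}$$

where

$$\Psi(\mu,\nu)=\sum_{i=0}^{m-2}(m-1-i)\,\mathbb E\sup_{\mathcal H}|h^{\mu\nu}_{|i}(X_1,\dots,X_i)|.$$

The function $\Psi$ is symmetric, and it is a seminorm in each argument. For $\phi,\psi\in L_2^0$, we claim that

$$\Psi(\phi,\nu)\le b(\phi)\,a(\nu),\qquad\Psi(\phi,\psi)\le\sqrt2\,\sigma\,b(\phi)\,b(\psi). \tag{8}$$

For the first bound, apply the first part of Lemma 6 to $h^\nu$ with $i$ arguments fixed. The $i$th summand of $\Psi(\phi,\nu)$ is then at most $(m-1-i)^{1/2}\|\phi\|_2\|\nu\|_{\mathcal H}$. For the second, apply the second part of Lemma 6 to $h$ with $i$ arguments fixed. By (1), the $i$th summand is at most

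$$(m-1-i)\binom{m-i}2^{-1/2}\sigma\|\phi\|_2\|\psi\|_2\le\sqrt2\,\sigma\|\phi\|_2\|\psi\|_2.$$

Summing over $i$ proves (8).

*Splitting at successive scales.* Fix $\varepsilon>0$ and two realizations $\xi,\xi'$ of $\xi_n$. Put $w_l=K(u_l,\xi)+\varepsilon$ and $w_l'=K(u_l,\xi')+\varepsilon$. Both sequences are nonincreasing. Choose $\phi_l\in L_2^0$, depending only on $\xi$, such that

$$a(\xi-\phi_l)\le w_l,\qquad b(\phi_l)\le w_l/u_l.$$

Choose $\psi_l$ in the same way for $\xi'$. Then $a(\phi_l-\phi_{l-1})\le2w_{l-1}$ and $a(\psi_l-\psi_{l-1})\le2w'_{l-1}$. The triangle inequality and (8) give

$$\begin{aligned}
\Psi(\phi_p,\xi')&\le\Psi(\phi_p,\xi'-\psi_p)+\Psi(\phi_0,\psi_0)+\sum_{l=1}^p\big[\Psi(\phi_l-\phi_{l-1},\psi_l)+\Psi(\phi_{l-1},\psi_l-\psi_{l-1})\big]\\
&\le\frac{w_pw_p'}{u_p}+\sqrt2\,\frac{w_0w_0'}{u_0}+\sum_{l=1}^p\Big[\frac{2w_{l-1}w_l'}{u_l}+\frac{2w_{l-1}w_{l-1}'}{u_{l-1}}\Big]\\
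&\le8\sum_{l=0}^p\frac{w_lw_l'}{u_l}.
\end{aligned}$$

The two ends of this chain do not involve the $\psi_l$, so we can integrate over $\xi'$ without a measurable selection. By (6) and (7),

$$\Phi_2(\xi)\le\Phi_2(\xi-\phi_p)+\Phi_2(\phi_p)\le2w_p+32\sum_{l=0}^p\frac{w_l\,(\Omega(u_l)+\varepsilon)}{u_l}.$$

Integrate over $\xi$, let $\varepsilon\downarrow0$, and apply the first inequality in (6). □

## 6 Product kernel technique

The lower bounds use sines and cosines of sums. Their sections are contractions of a single function, and Lemma 8 describes their U-statistics.

**Proof of Theorem 2** The upper bound follows from Theorem 1 and (3), with $\sigma=\Lambda=1$. The equivalence follows from the two bounds, because the uniform error is at most one.

For the lower bound, put

$$\mathcal F^0=\{f\in\mathcal F:\ Pf=0,\ Pf^2\le1/m\},\qquad W=m\sup_{\mathcal F^0}|P_nf|,\qquad v^2=\frac{m^2}n\sup_{\mathcal F^0}Pf^2.$$

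Then $w=\mathbb EW$ equals $m\,\omega_n(m^{-1/2})$, and $|f|\le1$ for $f\in\mathcal F^0$. Contractions preserve $\mathcal F$ and do not increase variance. Hence, if $\psi$ is $\lambda$-Lipschitz on $[-1,1]$,

$$m|\xi_n(\psi\circ f)|\le\lambda W,\qquad f\in\mathcal F^0. \tag{9}$$

Taking $\psi(x)=x^2$ and using $m\le n/2$, we obtain

$$(m^2/n)P_nf^2\le v^2+W. \tag{10}$$

We first show that

$$\mathbb E(W^2+W+v^2)\le Cw(1+w). \tag{11}$$

For $f\in\mathcal F^0$, let $Y=mP_nf$ and $s^2=\mathbb EY^2=m^2Pf^2/n$. Then $\mathbb EY^4\le3s^4+s^2$. Hölder's inequality gives $s^6\le(\mathbb E|Y|)^2\,\mathbb EY^4$, so $s^4\le w^2(3s^2+1)$. Therefore $v^2\le3w^2+w$.

Next consider the maximum of $mP_nf$ over a finite subclass of $\mathcal F^0$, attained at $f^*$. Replacing $X_i$ by an independent copy $X_i'$ lowers this maximum by at most $(m/n)|f^*(X_i)-f^*(X_i')|$. By the Efron–Stein inequality and (10), its variance is at most

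$$(m^2/n)\,\mathbb E\big[P_nf^{*2}+Pf^{*2}\big]\le2v^2+w.$$

Letting the subclass increase gives $\mathbb EW^2\le w^2+2v^2+w$, and (11) follows.

Now fix $0<t\le1$. Let $\mathcal H$ consist of the kernels

$$\tfrac12+\tfrac12\cos\Big(t\sum_{i=1}^mf(x_i)\Big),\qquad\tfrac12+\tfrac12\sin\Big(t\sum_{i=1}^mf(x_i)\Big),$$

where $f$ ranges over a countable subclass of $\mathcal F^0$ that determines $W$. These kernels take values in $[0,1]$ and have sections in $\mathcal F$. Put $Z=\sup_{\mathcal H}|U_{n,m}h-P^mh|$.

Apply Lemma 8 with $g=e^{\mathrm itf}$ and $r=1$. Taking real and imaginary parts shows that $|U_{n,m}g^{\otimes m}-\gamma^m|\le4Z$. Since $\operatorname{Re}\gamma\ge1-1/(2m)$, we have $|\gamma|\ge|\gamma|^m\ge1/2$. The function $\sin(tx)-tx$ is $(t^3/2)$-Lipschitz on $[-1,1]$, so (9) gives

$$|\gamma^mT_1|=|\gamma|^{m-1}m|\xi_ng|\ge\tfrac12m|\xi_n\sin(tf)|\ge\tfrac t2\big(m|P_nf|-W/2\big).$$

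Also by (9), $|T_1|\le4tW$. Moreover, $|z_i|\le2t(|f(X_i)|+P|f|)$. Together with (10), these two bounds give $q^2\le Ct^2(W^2+W+v^2)$. Taking the supremum over $f$, we conclude that

$$4Z\ge tW/4-Ct^2(W^2+W+v^2).$$

By (11), $4D_n(\mathcal H)\ge tw/4-C_1t^2w(1+w)$ for an absolute constant $C_1\ge1$. The choice $t=1/(8C_1(1+w))$ gives $D_n(\mathcal H)\ge cw/(1+w)$. □

**Proof of Theorem 3** *Upper bounds.* We estimate $\omega_n$ by a dyadic argument of the kind used by Dudley (1969). Let $P$ be arbitrary, and let $\mathcal D_l$ be the dyadic partition into $2^l$ intervals. Put $\chi_l^2=\sum_I\xi_n(I)^2/P(I)$, where the sum is over the intervals in $\mathcal D_l$ of positive probability. Then $\mathbb E\chi_l^2\le2^l/n$. Almost surely, $|\xi_ng|\le\chi_l\operatorname{sd}(g)$ for every $\mathcal D_l$-measurable $g$.

For $f\in\mathcal F_\alpha$, let $f_l$ be its conditional expectation given $\mathcal D_l$. Outside null intervals, both $|f-f_l|$ and $|f_{l+1}-f_l|$ are at most $2^{-l/\alpha}$. Also $\operatorname{sd}(f_l)\le\operatorname{sd}(f)$. Given $0<\delta\le1$, choose $j$ with $2^{-(j+1)/\alpha}<\delta\le2^{-j/\alpha}$. The expansion $f=f_j+\sum_{l\ge j}(f_{l+1}-f_l)$ yields

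$$\sqrt n\,\omega_n(\delta)\le\delta2^{j/2}+\sum_{l\ge j}2^{-l/\alpha}2^{(l+1)/2}\le C_\alpha\delta^{1-\alpha/2}.$$

By (3), $\Omega(u)\le C_\alpha\Delta u^{1-\alpha/2}$ for $u\le1$. Theorem 1 with $\sigma=1$ now gives the bound on $D_n^*$. For $\Delta\le1/2$, choose $p$ with $2^{-p-1}<\Delta^{2/\alpha}\le2^{-p}$. Then

$$R_n^*(\mathcal F_\alpha)\le C_\alpha\Big(\Delta^{2/\alpha}+\Delta^2\sum_{l=0}^p2^{l(\alpha-1)}\Big).$$

This has the stated order in each of the three cases.

*Lower bound for $D_n^*$.* Now let $P$ be uniform. For $I\in\mathcal D_l$, let $b_I$ equal $1$ on the left half of $I$, $-1$ on the right half, and zero elsewhere. For a vector of signs $s=(s_I)$, put

$$f_{l,s}=\sum_{I\in\mathcal D_l}s_Ib_I,\qquad y_l=\max_sP_nf_{l,s}=\sum_{I\in\mathcal D_l}|P_nb_I|.$$

If $\lambda=n2^{-l}\ge1$, then $nP_nb_I$ has second moment $\lambda$ and fourth moment at most $4\lambda^2$. The Hölder and Minkowski inequalities give

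$$\mathbb Ey_l\ge\tfrac12\sqrt{2^l/n},\qquad(\mathbb Ey_l^4)^{1/4}\le\sqrt{2^{l+1}/n}. \tag{12}$$

Take the least $l$ with $2^l\ge m^{\alpha/2}$, so that $2^l\le2m\le n$. The functions $2^{-l/\alpha}f_{l,s}/(2\pi)$ belong to $\mathcal F_\alpha$ and have standard deviation at most $m^{-1/2}$. Thus $m\,\omega_n(m^{-1/2})\ge c_\alpha\Delta$, and Theorem 2 applies.

For $\mathcal C_\alpha$, replace $b_I$ by one full period of the sine function on $I$. Then

$$|f_{l,s}(x)-f_{l,s}(x')|\le\min\{2,\ 2\pi2^l|x-x'|\}\le2\pi(2^l|x-x'|)^{1/\alpha},$$

so the same multiples of $f_{l,s}$ belong to $\mathcal C_\alpha$. The second moment of $nP_nb_I$ becomes $\lambda/2$, and the fourth-moment bound is unchanged. This affects only the constant in the lower bound of (12).

*Lower bound for $R_n^*$.* Return to the $\pm1$-valued functions $f_{l,s}$. Put $t=m^{-1/2}$ and

$$g_{l,s}(x_1,\dots,x_m)=\cos\Big(t\sum_{i=1}^mf_{l,s}(x_i)\Big).$$

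The conditioned kernel $(g_{l,s})_{|1}$ is the constant $\cos^mt$, so the first projection vanishes.

In Lemma 8, take $g=\exp(\mathrm itf_{l,s})$ and $r=2$. Then $\gamma=\cos t$, $z_i=\mathrm i f_{l,s}(X_i)\tan t$, and $T_1$ is purely imaginary. For the signs attaining $y_l$,

$$T_2=-\binom m2\tan^2t\ \frac{ny_l^2-1}{n-1},\qquad q\le2\sqrt m\max\{y_l,n^{-1/2}\}.$$

We have $\cos^mt\ge1/2$ and $\binom m2\tan^2t\ge m/4$. For $8\le2^l\le n$, (12) gives $\mathbb E(ny_l^2-1)\ge2^l/8$ and $\mathbb Eq^3\le C(m2^l/n)^{3/2}$. Taking real parts in Lemma 8, we find

$$\mathbb E\max_s\,(P^mg_{l,s}-U_{n,m}g_{l,s})\ge\frac{m2^l}{64n}-C\Big(\frac{m2^l}n\Big)^{3/2}\ge\frac{m2^l}{128n}. \tag{13}$$

The last inequality holds when $m2^l/n\le\varepsilon_0$, for a suitable absolute constant $\varepsilon_0\in(0,1]$.

Let $l_0$ be the least integer $l\ge3$ with $2^l\ge m^{\alpha/2}$. Let $l_1$ be the largest integer $l$ with $m2^l/n\le\varepsilon_0$. If $\Delta\le c_0=\varepsilon_0/16$, then

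$$2^{l_1-l_0}\ge\varepsilon_0/(16\Delta^2)\ge1/\Delta.$$

With $\kappa=(1-2^{-1/\alpha})/2$, consider the finite class $\mathcal H$ of kernels

$$h=\frac12+\kappa\sqrt m\sum_{l=l_0}^{l_1}2^{-l/\alpha}g_{l,s_l},$$

where the sign vectors $s_l$ vary freely. These kernels take values in $[0,1]$. As one argument ranges over an interval in $\mathcal D_j$, the terms with $l<j$ are constant, and each remaining $g_{l,s_l}$ oscillates by at most $2/\sqrt m$. The section therefore oscillates by at most $2\kappa\sum_{l\ge j}2^{-l/\alpha}=2^{-j/\alpha}$. Hence all sections belong to $\mathcal F_\alpha$.

Since $h_{(1)}=0$ and the signs can be optimized separately at each level, (13) gives

$$R_n(\mathcal H)\ge\frac{\kappa\,m^{3/2}}{128\,n}\sum_{l=l_0}^{l_1}2^{l(1-1/\alpha)}.$$

For $\alpha<1$, the first term contributes at least $c_\alpha\Delta^2$. For $\alpha>1$, the last contributes at least $c_\alpha\Delta^{2/\alpha}$. For $\alpha=1$, there are at least $\log_2(1/\Delta)$ terms, each contributing a constant multiple of $\Delta^2$. □

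## 7 Appendix

**Proof of Theorem 4** After rescaling $\mathcal F$, we may assume $P^{m-1}M_m^2\le1$. Choose $d\in(0,\infty)$ with $\operatorname{sd}(f)\le d$ for all $f\in\mathcal F$. Let $X_{-i}$ denote $(X_1,\dots,X_m)$ with $X_i$ omitted. The Efron–Stein inequality, applied conditionally, gives

$$\operatorname{Var}(h\mid X_1,\dots,X_j)\le\frac{d^2}{m^2}\sum_{i=j+1}^m\mathbb E\big[M_m(X_{-i})^2\mid X_1,\dots,X_j\big].$$

The right side does not depend on $h$, so (1) holds with $\sigma=d/\sqrt m$. By (3) with $\Lambda=1/m$, we have $\Omega(u)\le2\omega_n(u\sqrt m)$. Theorem 1 gives

$$\sqrt n\,R_n(\mathcal H_m)\le16\sqrt n\,\omega_n(2^{-p}d)+\frac{2^{p+10}}d\sqrt{\frac mn}\ \big(\sqrt n\,\omega_n(d)\big)^2.$$

Convexity implies $\omega_n(d)\le(d/\delta)\omega_n(\delta)$ for $\delta\le d$. Equicontinuity in mean therefore shows that $\limsup_n\sqrt n\,\omega_n(d)<\infty$. Let $n\to\infty$ and then $p\to\infty$ to obtain the first assertion.

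It remains to prove convergence of the process $\sqrt n\,\xi_nF_{m,t}$. Its finite-dimensional distributions converge by the central limit theorem, because $\sqrt n\,\xi_n(F_{m,t}-F_t)\to0$ in mean square. For the signed measures of Section 2,

$$|\mu F_{m,t}|=m|P^{m-1}h_{m,t}^\mu|\le\sup_{\mathcal F}|\mu f|. \tag{14}$$

Take $\mu\in L_2^0$ and apply the separation theorem. This shows that $F_{m,t}$, and hence $F_t$, lies in the $L_2$-closure of $\{f-Pf:f\in\mathcal F\}$. Thus $\mathcal T$ is totally bounded for $\rho(s,t)=\|F_s-F_t\|_2$.

Finally, let $w$ and $\phi$ be as in Lemma 7. For all large $n$, $\rho(s,t)\le\delta/2$ implies $\|F_{m,s}-F_{m,t}\|_2\le\delta$. In that case, (14) with $\mu=\xi_n-\phi$ gives

$$|\xi_n(F_{m,s}-F_{m,t})|\le2w+\delta\|\phi\|_2\le3w.$$

Since $\mathbb Ew=\omega_n(\delta)$, the process is asymptotically $\rho$-equicontinuous. Together with total boundedness and finite-dimensional convergence, this gives weak convergence to a tight limit (van der Vaart and Wellner, 1996, Theorems 1.5.4 and 1.5.7). □

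**The condition $m=o(n)$ in Theorem 4** Let $f$ take the values $\pm1$ with equal probability. For $m\ge2$, put $t=m^{-1/2}$ and $h=t\cos(t\sum_if(x_i))$. Each section of $mh$ is a constant plus $\lambda f$ with $|\lambda|\le1$, so condition 1 of the theorem holds. Also $h_{(1)}=0$. The terms $T_j$ of Lemma 8 are orthogonal, and therefore

$$n\operatorname{Var}(U_{n,m}h)\ge\frac nm\,(\cos t)^{2m}(\tan t)^4\binom m2^2\binom n2^{-1}\ge\frac m{32n}.$$

On the other hand, $\sqrt n|U_{n,m}h-P^mh|\le2\sqrt{n/m}$. Along a subsequence on which $m/n$ stays away from zero, the normalized remainder is thus bounded, and its variance stays away from zero. It cannot tend to zero in probability. □

**Proof of Lemma 5** Put $p_k=\mathbb P(X_1+\dots+X_k\le\tau)$, with $p_0=1$. Markov's inequality gives $p_k\le e^\tau(\mathbb Ee^{-X_1})^k$, so $p_k$ decays geometrically. Let $m'=\min\{m,\lfloor\sqrt n\rfloor\}$. Both $\mathbb E\sup_t|\hat N_m-\hat N_{m'}|$ and $\sup_t|\mathbb E\hat N_{m'}-N|$ are at most $\sum_{k>m'}p_k=o(n^{-1/2})$. We may therefore assume $m\le\sqrt n$ and center $\hat N_m$ at its mean.

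Write $\hat N_m(t)=1+U_{n,m}h_{m,t}$, where

$$h_{m,t}(x_1,\dots,x_m)=\sum_{k=1}^m\frac{(m-k)!}{m!}\sum_{\pi\in(m)_k}f_{k,t}(x_{\pi_1},\dots,x_{\pi_k}).$$

A fraction $k/m$ of the terms in the $k$th inner sum involve $x_1$. Each of them is a nonincreasing indicator in $x_1$, and it vanishes unless its other $k-1$ arguments sum to at most $\tau$. Let $a_j(y)$ be the fraction of $j$-element subsets of the coordinates of $y$ whose sum is at most $\tau$. The total variation of $m\,h_{m,t}(\cdot,y)$ is then at most

$$M_m(y)=\sum_{k=1}^mk\,a_{k-1}(y).$$

Since $0\le a_j\le1$ and $P^{m-1}a_j=p_j$, we have $\|M_m\|_2\le\sum_{k\ge1}k\sqrt{p_{k-1}}<\infty$.

The functions of total variation at most one form a convex symmetric class. This class is Donsker for every $P$, because its members are, up to constants, differences of uniformly bounded monotone functions (van der Vaart and Wellner, 1996, Theorem 2.7.5). Lastly, $m(h_{m,t})_{(1)}$ is the $m$th partial sum of the series for $F_t$, whose $k$th term is at most $kp_{k-1}$ in absolute value. All the hypotheses of Theorem 4 hold. □

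**Proof of (4)** A Euclidean$(A,V)$ class $\mathcal G$ with envelope $G$ satisfies $\mathbb E\sup_{\mathcal G}|\xi_ng|^2\le C_{A,V}PG^2/n$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). Apply this to the sections at each $y$, integrate over $y$, and take $\phi=0$ in the definition of $K$. Theorem 1 gives the first bound.

For the second, let $\xi_n'$ be an independent copy of $\xi_n$. By (6), (7) and Jensen's inequality,

$$R_n(\mathcal H)\le8m^2\int\mathbb E\sup_{\mathcal H}|(\xi_n\otimes\xi_n')h(\cdot,\cdot,y)|\,P^{m-2}(dy).$$

Symmetrize each of the two samples, and apply the entropy bound for Rademacher chaos of order two (de la Peña and Giné, 1999, Corollary 5.1.8). For a Euclidean class, this bounds the inner expectation by $C_{A,V}\,n^{-1}(P^2H(\cdot,\cdot,y)^2)^{1/2}$. Integrate over $y$ and use the Cauchy–Schwarz inequality. □
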